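# Convergent Cluster Approximations for Sparse Equilibrium Continuous-Time Bayesian Networks with Staggered Data and a Known Initial State

Claude

*Autonomous unpublished manuscript*

## Abstract

Scoring a continuous-time Bayesian network (CTBN) against incomplete data requires its evidence, which in practice is replaced by an approximation built from small clusters. Such approximations are usually justified by weak coupling. We prove that they can converge without it. Consider a reversible CTBN on any graph of bounded degree, started from a known state drawn from equilibrium. Suppose that each node is measured on its own stationary schedule, independently of the other schedules. Over a fixed time horizon, and on average over data from the model, clusters of radius $O(r)$ then give the log-evidence with error $O(1/r)$ per node. The bound is uniform in the network size and the measurement noise, and for bounded rates it is uniform in the coupling strength. The result extends to irreversible networks under a relaxation condition, which directed Glauber dynamics with at most two parents satisfy at every temperature. The proof rests on a local conservation law for information. If the measurements are synchronized, the error per node can stay bounded away from zero for every radius.

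## 1 Introduction

Regulatory networks in cells are observed through occasional noisy measurements, and most transitions are never seen. CTBNs [2] are a natural model for such systems. To compare a network with the data, however, one must sum over all latent trajectories, and the direct computation is exponential in the number of nodes.

Mean-field methods [3, 4] and belief propagation [5] replace this sum by local computations. Linzner and Koeppl [1] derived a star-shaped cluster approximation by expanding in the coupling strength, used it as a structure score, and asked for approximations of higher order. This raises a prior question: do larger clusters lead to the right answer when the coupling is strong?

There are reasons for doubt. The dimension-free guarantees for local filters in [6, 7] need strong mixing assumptions, and conditioning can create a phase transition in an otherwise trivial model [8]. On an expanding graph, the boundary of a cluster is as large as its interior. Even on trees, irrelevance of the boundary holds for binary symmetric models [9] but can fail for Potts models [10]. For spreading processes on random networks, the optimality of belief propagation has been studied numerically [11].

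We show that the answer depends on the measurement schedule. For sparse reversible networks with a known initial state drawn from equilibrium, independent stationary schedules make a cluster approximation converge on every graph and at every coupling strength. For each fixed accuracy per node, this gives a linear-time approximation of the log-evidence on typical data. To our knowledge, no earlier guarantee dispenses at once with weak interaction, monotonicity and assumptions on the geometry beyond a degree bound. We also treat irreversible networks that relax, bound the error of a posterior process and of a structure score, and give a counterexample for synchronized measurements.

Several ideas come from elsewhere. The known initial state acts like the seed of a spatially coupled code [12]. Proofs of threshold saturation for such codes differentiate a potential under translations [13, 14]. They need an explicit recursion, which is unavailable on a general graph, so we translate the measurement times of one node at a time. Comparing a local and an optimal estimator through a conserved quantity follows the area theorem [15]. Entropy arguments for continuous-time filter stability on translation-invariant lattices appear in [8]. Our current has the commutator form of the energy current in a spin chain.

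## 2 Background

### 2.1 Continuous-time Bayesian networks

A CTBN has a set $V$ of $N$ nodes. Node $n$ takes values in a set $\mathcal X_n$ of size at most $q$. It jumps from $x$ to $y$ at rate $\mathcal R_n^u(x,y)$ when its parents are in state $u$. Its total exit rate is at most $\lambda$, and zero rates are allowed.

We write $m\sim n$ if one of the two nodes is a parent of the other. Each node has at most $d$ neighbors, and $B_r(n)$ is the ball of radius $r$ around $n$ in this undirected graph.

Let $\mathcal R_n$ be the intensity matrix on the joint state-space that contains only the jumps of node $n$. The process $X$ has intensity matrix $\mathcal R=\sum_n\mathcal R_n$. Throughout, $X(0)$ is drawn from a stationary distribution $\pi$ and is observed.

Two functions describe relaxation. Let $\delta_n(f)$ be the largest change of $f$ caused by altering coordinate $n$. With suprema over all $f$ satisfying $\max_m\delta_m(f)\le1$, put

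$$
\kappa(s)=\frac1N\sum_n\sup_f\big|\pi\mathcal R_ne^{s\mathcal R}f\big|,\qquad
\chi_n(s)=\sup_f\delta_n(e^{s\mathcal R}f),\qquad \chi=\frac1N\sum_n\chi_n .
$$

Thus $\kappa(s)$ measures the effect of briefly speeding up one node that remains in the distribution after time $s$. Our errors are expressed through

$$
\Delta_r=\inf_{s\ge0}\Big\{\kappa(s)+\frac1r\Big(1+\int_0^s\chi(t)\,\mathrm dt\Big)\Big\}.\tag{1}
$$

If the CTBN is reversible with respect to $\pi$, detailed balance gives $\pi\mathcal R_n=0$ for every $n$. In that case $\kappa=0$ and $\Delta_r=1/r$.

### 2.2 Observations and evidence

Node $n$ is read at the points of a *schedule* $\mathcal T_n\subset\mathbb R$. We call the data *staggered* if:

- the schedules are independent of each other and of $X$;
- each $\mathcal T_n$ is a simple stationary point process with intensity $\nu_n\le\nu$ and square-integrable counts.

Poisson schedules qualify, as do periodic schedules with independent uniform offsets. A node with $\nu_n=0$ is never read after time $0$.

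Let $\mathbf Y=(Y^i)$ be the readings in $(0,T]$, taken at nodes $n_i$ and times $t^i$. Given $X$, they are independent with laws $P_{n_i}(\cdot\mid X_{n_i}(t^i))$. The observation models $P_n$ are arbitrary. The evidence is the density $P(\mathbf Y\mid X(0))$.

Densities and entropies are conditional on the schedules, and $\mathbb E$ also averages over the schedules. We take densities with respect to $\mu_n=\sum_xP_n(\cdot\mid x)$. They are at most $1$, and $\mu_n$ has mass at most $q$. The entropy of a reading therefore lies in $[0,\ln q]$, also after conditioning on other readings or on latent variables.

The letter $C$ denotes constants that depend only on $d,q,\lambda,\nu,T$.

## 3 Cluster approximations for CTBNs

The cluster of node $n$ is the CTBN on $B_{2r}(n)$, with all outside nodes frozen at their initial values. We run its exact filter from $X(0)$, using only the readings in $B_r(n)$. Let $m_n(\cdot,t)$ be the resulting marginal of node $n$ just before time $t$. If these readings have likelihood zero in the cluster, let it be uniform. We define the *cluster energy*

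$$
\mathcal F_r=\sum_i\ln\sum_xP_{n_i}(Y^i\mid x)\,\hat m_{n_i}(x,t^i),\qquad
\hat m_n=\Big(1-\frac1{2r}\Big)m_n+\frac1{2r|\mathcal X_n|}.\tag{2}
$$

Its exponential is a product of local forecasts in the manner of Vecchia [16], and so is a normalized density of the data. This distinguishes it from the star energy of [1]. Evaluating it takes $N$ linear ODE systems whose size is independent of $N$ (Appendix A).

**Theorem 1.** *Consider any CTBN as in Section 2.1, with observed $X(0)\sim\pi$ and staggered data generated by the model. For every $r\ge1$,*

$$
0\le\mathbb E\big[\ln P(\mathbf Y\mid X(0))-\mathcal F_r\big]\le CN\Delta_r,\qquad
\mathbb E\big|\ln P(\mathbf Y\mid X(0))-\mathcal F_r\big|\le CN\Delta_r+2 .
$$

*In particular, for a reversible CTBN the first bound is $CN/r$.*

The first expectation equals the expected sum, over all readings, of the Kullback–Leibler (KL) divergence between the exact forecast and the cluster forecast. The theorem therefore also controls filtering. Suppose that, at every node that is read, $\|aP_n-bP_n\|_1\ge\sigma\|a-b\|_1$ for all distributions $a,b$. By Pinsker's inequality, the exact filter marginals then satisfy

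$$
\mathbb E\sum_i\big\|m^{\mathrm{exact}}_{n_i}(\cdot,t^i)-\hat m_{n_i}(\cdot,t^i)\big\|_1^2\le CN\Delta_r/\sigma^2 .
$$

### 3.1 CTBN dynamics in cluster approximation

For $B\subset V$ and a joint state $x$, let $\rho^B_t(x)$ be the likelihood of the readings of $B$ in $(t,T]$, given $X(t)=x$. The exact posterior process has rates $\mathcal R_n(x,x')\rho_t^V(x')/\rho^V_t(x)$. Let $Q_r$ be the process started at $X(0)$ with rates

$$
\mathcal R_n(x,x')\,\frac{\rho_t^{B_r(n)}(x')}{\rho_t^{B_r(n)}(x)} .\tag{3}
$$

Each node is now steered only by readings within distance $r$.

**Theorem 2.** *In the setting of Theorem 1, suppose that all densities $P_n(y\mid x)$ are positive, as for Gaussian noise. Then the laws of the complete trajectory $\mathbf X$ on $[0,T]$ satisfy*

$$
\mathbb E\,D_{KL}\big(P(\mathbf X\mid\mathbf Y,X(0))\,\|\,Q_r\big)\le CN\Delta_r .
$$

### 3.2 A local conservation law

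Both theorems come from one identity. In this subsection the densities $P_n(y\mid x)$ are bounded away from zero. No constant depends on that bound, and we remove it in Appendix B.4.

Fix a window $(0,\tau)$ with $\tau\le T$. Let $\mathbf Y_B$ be the readings of $B$ in the window, with density $p_B(\cdot\mid x)$ given $X(0)=x$. Define

$$
\begin{aligned}
\Phi_B(x)&=\mathbb E\,H\big(p_B(\cdot\mid x)\big),\\
G_n(B)&=\nu_n\big[\mathbb E^nH(Y^*\mid X(0),\mathbf Y_B)-\eta_n\big],\\
L_n(B)&=\mathbb E\sum_{x\ne x'}\pi(x)\,\mathcal R_n(x,x')\,D_{KL}\big(p_B(\cdot\mid x')\,\|\,p_B(\cdot\mid x)\big).
\end{aligned}
$$

Here $\mathbb E^n$ is the Palm expectation given that node $n$ has a reading $Y^*$ at time $\tau$. The constant $\eta_n$ is the entropy of a reading of $n$ given the state of $n$, averaged under $\pi$. We set $G_n=0$ if $\nu_n=0$.

The quantity $G_n$ is the rate at which readings of $n$ bring new information at the end of the window. The quantity $L_n$ is the rate at which the data inform about jumps of $n$ at its start. As $B$ grows, $G_n(B)$ decreases, because conditioning reduces entropy. In contrast, $L_n(B)$ increases, by data processing.

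For a set function $f$, define

$$
\|f\|_{\mathrm{var}}=\sup_{A_0\subset A_1\subset\cdots\subset V}\ \sum_j|f(A_{j+1})-f(A_j)| .
$$

**Proposition 3.** *For every $s\ge0$ there are currents $J_{mn}(B)=-J_{nm}(B)$, defined for $m\sim n$, such that whenever $n\in B$,*

$$
G_n(B)-L_n(B)=\pi\mathcal R_ne^{s\mathcal R}\Phi_B+\sum_{m\sim n}J_{mn}(B).\tag{4}
$$

*Moreover,*

$$
\max_m\delta_m(\Phi_B)\le C,\qquad \|J_{mn}\|_{\mathrm{var}}\le C\Big(1+\int_0^s(\chi_m+\chi_n)\,\mathrm dt\Big).\tag{5}
$$

The proof is in Appendices B.2 and B.3. To use it, consider the cost of ignoring all readings beyond distance $k$:

$$
\mathcal E_k=\sum_n\big[G_n(B_k(n))-G_n(V)\big]+\sum_n\big[L_n(V)-L_n(B_k(n))\big].
$$

Every bracket is nonnegative and nonincreasing in $k$. Summing (4) with $B=V$ gives $\sum_n[G_n(V)-L_n(V)]=0$, because the currents cancel and $\pi\mathcal R=0$. Applying (4) to the balls then yields

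$$
\mathcal E_k\le CN\kappa(s)+\sum_{\{m,n\}:\,m\sim n}\big|J_{mn}(B_k(n))-J_{mn}(B_k(m))\big| .
$$

For an edge, put $I_k=B_k(m)\cap B_k(n)$. The sets $I_1\subset B_1(n)\subset I_2\subset B_2(n)\subset\cdots$ form a chain, and so do the corresponding sets for $m$. Hence the terms of this edge, summed over $k$, total at most $2\|J_{mn}\|_{\mathrm{var}}$. We average over $k=1,\dots,r$, use (5) and optimize over $s$. This gives

$$
\mathcal E_r\le CN\Delta_r\qquad\text{for every }\tau\le T.\tag{6}
$$

Integrating the two sums in $\mathcal E_r$ over $\tau$ leads to Theorems 1 and 2, respectively (Appendix B.4).

### 3.3 Benchmark

The test system in [1] has spins $x=\pm1$ and Glauber rates

$$
\mathcal R^u_n(x,-x)=\frac a2\Big(1+x\tanh\Big(b\sum_lu_l\Big)\Big).
$$

On an undirected graph these dynamics are reversible. Our bounds then hold with $\Delta_r=1/r$ and a constant independent of $b$, however slowly the dynamics mix. The following proposition covers directed networks (Appendix B.5).

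**Proposition 4.**

*(a) Always $\chi(s)\le e^{d\lambda s}$. Hence, for fixed $d$ and $\lambda$, $\Delta_r\to0$ uniformly over any family of networks in which $\kappa(s)\to0$ uniformly as $s\to\infty$.*

*(b) Suppose that each node resamples its state at rate $a$ from a law determined by its parents. Suppose that changing parent $m$ moves the law of $n$ by at most $c_{nm}$ in total variation, where $\sum_mc_{nm}\le c<1$. Then*

$$
\Delta_r\le\frac1r\Big(1+\frac1{a(1-c)}\Big).
$$

For Glauber rates, a single parent has influence $\tanh|b|$, and each of two parents has influence $\frac12\tanh 2|b|$. Part (b) therefore applies for every finite $b$ to bounded-degree networks with at most two parents per node.

## 4 Cluster structure score for CTBNs

Take a finite family of candidate networks $M$, each consisting of a graph and its rates, with prior weights $\Pi(M)>0$. Given $D$ independent trajectories, let $\hat M$ maximize

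$$
S_r(M)=\sum_{j=1}^D\mathcal F_r^M(\mathbf Y_j)+2\ln\Pi(M).
$$

We measure the quality of a candidate by the Bhattacharyya divergence

$$
\beta_j(M)=-2\ln\int\sqrt{P(y\mid X_j(0))\,e^{\mathcal F_r^M(y)}}\,\mathrm d\mu(y),
$$

where $P$ is the true law and $\mu$ is the product of the reference measures. Theorem 1 and the argument of Barron and Cover [17] give the following (Appendix B.6).

**Corollary 5.** *If the true network $M^*$ is a candidate and each trajectory is generated as in Theorem 1, then*

$$
\frac1{DN}\,\mathbb E\sum_j\beta_j(\hat M)\le C\Delta_r+\frac{2\ln(1/\Pi(M^*))}{DN}.
$$

Here $\Delta_r$ refers to the true network only. With a uniform prior over bounded-degree graphs and a fixed finite menu of rate tables, the last term is $O(\ln N/D)$. The guarantee concerns the forecasts of the selected network. It does not assert that every edge is recovered.

## 5 Results and discussion

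The observation model in [1] reads the nodes at common times. For such data the conclusion of Theorem 1 can fail, even in equilibrium. In the next statement, simultaneous readings are processed in any fixed order.

**Proposition 6.** *There are constants $d,T,c>0$ with the following property. For every $r$, there are arbitrarily large reversible binary CTBNs with degree at most $d$ and exit rates at most $1$ such that, when $X(0)\sim\pi$ is observed and a certain set of nodes is read at times $T-1$ and $T$,*

$$
\mathbb E\big[\ln P(\mathbf Y\mid X(0))-\mathcal F_r\big]\ge cN .
$$

The proof (Appendix B.7) applies to every forecasting rule that uses only $X(0)$ and readings within distance $r$. Now let the same nodes follow the schedule $\{T-1,T\}+T\mathbb Z$, each shifted by an independent uniform offset. The network and the number of readings are unchanged, but Theorem 1 bounds the error by $CN/r$. Staggering the measurements can thus turn a problem that no local forecast solves into a local one.

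The results have the following limitations.

- The horizon is fixed, and our constants grow exponentially with $T$.
- A cluster has up to $q^{|B_{2r}(n)|}$ states. The cost is linear in $N$ but can be doubly exponential in $r$.
- We do not treat unknown or non-stationary initial states, and we do not claim that $\kappa$ decays for every irreversible network.
- Theorem 2 bounds the KL divergence in the direction opposite to that of a variational lower bound. It does not show that such a lower bound becomes tight.

## 6 Conclusion

For sparse stationary CTBNs with a known initial state and staggered data, the information gained and released at a node obeys a continuity equation. Its current has bounded variation as the observed region grows. For reversible networks, and for irreversible networks that relax, this forces cluster forecasts to approach the optimal ones on average, whatever the geometry. It remains to find clusters that are cheaper to solve and to determine the best rate in $r$.

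# Supplementary Material

## A Algorithm

Start from $\mathcal F_r=0$ and do the following for each node $n$.

1. Form the intensity matrix $\tilde{\mathcal R}$ on $B_{2r}(n)$, with outside nodes frozen. Let $\alpha$ be the point mass at the initial state of the cluster.
2. Between readings of $B_r(n)$, solve $\dot\alpha=\alpha\tilde{\mathcal R}$.
3. At a reading of $n$ itself, first marginalize $\alpha$ to obtain $m_n$, and add the corresponding term of (2).
4. At every reading of $B_r(n)$, multiply $\alpha$ by its likelihood and normalize. If the product vanishes, use uniform $m_n$ from then on.

## B Derivations

### B.1 Local perturbations

We use the graphical construction [18]. Write $\mathcal R_n=\lambda(K_n-\mathrm{Id})$ with $K_n$ stochastic. Each node rings at rate $\lambda$. At a ring it updates according to $K_n$, using an independent uniform mark.

Run two copies with the same rings, marks and measurement noise. Suppose that they are identical before time $t$, and that at time $t$ they differ only within $A_0$, a single node or two adjacent nodes. Let $A$ be the set of endpoints of self-avoiding paths $w_0,\dots,w_j$, $j\ge0$, such that $w_0\in A_0$ and $w_1,\dots,w_j$ ring in this order during $(t,T]$.

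A node can first disagree only when it rings while a parent already disagrees. The copies, and their readings, therefore agree outside $A$. Counting paths gives

$$
\mathbb E|A|\le|A_0|\sum_{j\ge0}\frac{(d\lambda T)^j}{j!}=|A_0|\,e^{d\lambda T}.\tag{7}
$$

A breadth-first search from $A_0$ encodes $A$ by a prefix-free word of at most $d|A|$ bits. Hence $H(A)\le C$.

**Lemma 7.** *Let $\mathbf Y,\mathbf Y'$ be the readings of two such copies with fixed initial states. The set function $B\mapsto\mathbb E[H(\mathbf Y_B)-H(\mathbf Y'_B)]$ has variation at most $C$.*

*Proof.* The chain rule gives

$$
H(\mathbf Y_B)=H(\mathbf Y_{B\setminus A}\mid A)+I(A;\mathbf Y_B)+H(\mathbf Y_A\mid\mathbf Y_{B\setminus A},A)-H(\mathbf Y_{A\setminus B}\mid\mathbf Y_B,A).
$$

The first term is the same for both copies. The second is nondecreasing in $B$ and lies in $[0,H(A)]$. The last two entropies are nonincreasing in $B$, since conditioning reduces entropy and conditional entropies of readings are nonnegative. After averaging over the schedules, they lie in $[0,\nu T\ln q\,\mathbb E|A|]$. The difference is thus a signed sum of six monotone functions bounded by $C$. ∎

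Take $t=0$ and two initial states $x,x'$ that differ at one node. Then

$$
\big\|B\mapsto\Phi_B(x)-\Phi_B(x')\big\|_{\mathrm{var}}\le C.\tag{8}
$$

Since $\Phi_\emptyset=0$, this proves the first bound in (5).

### B.2 The conservation law

Fix $B$ and the schedules. Let $t^1<\dots<t^I$ be the reading times of $B$ in $(0,\tau)$, which are almost surely distinct. Let $F_i$ be the diagonal matrix with entries $P_{n_i}(y^i\mid x_{n_i})$. Then

$$
p(y\mid x)=p_B(y\mid x)=\big[e^{t^1\mathcal R}F_1e^{(t^2-t^1)\mathcal R}F_2\cdots F_Ie^{(\tau-t^I)\mathcal R}\mathbf 1\big](x).
$$

Write $\mathcal H=H(\mathbf Y_B\mid X(0))$. For a matrix $W$, let $p^W_t$ be the same product with $W$ inserted at time $t$, and set

$$
\Lambda^B_t(W)=-\sum_x\pi(x)\int p_t^W(y\mid x)\ln p(y\mid x)\,\mathrm d\mu(y).
$$

The densities are bounded below, so $|\ln p|=O(I)$. Together with $\mathbb EI^2<\infty$, this justifies the differentiations and expectations that follow.

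**Moving the insertion through the window.** Let $n\in B$. Between readings,

$$
\frac{\mathrm d}{\mathrm dt}\Lambda^B_t(\mathcal R_n)=\Lambda_t^B([\mathcal R,\mathcal R_n])=\sum_{m\sim n}\Lambda^B_t([\mathcal R_m,\mathcal R_n]),
$$

because updates of non-adjacent nodes commute.

The matrix $\mathcal R_n$ also commutes with $F_i$ unless $n_i=n$. If $n_i=n$, passing $t^i$ changes $p_t^{\mathcal R_n}$ by the product in which $F_i$ is replaced by $[F_i,\mathcal R_n]=[F_i,\mathcal R]$. That product equals $-\partial p/\partial t^i$. Since $\int p\,\mathrm d\mu=1$, the corresponding jump of $\Lambda_t^B(\mathcal R_n)$ is $-\partial\mathcal H/\partial t^i$.

Finally, $\Lambda^B_\tau(\mathcal R_n)=0$ because $\mathcal R_n\mathbf 1=0$. Adding up the changes over the window gives

$$
\sum_{i:\,n_i=n}\frac{\partial\mathcal H}{\partial t^i}-\Lambda^B_0(\mathcal R_n)=\sum_{m\sim n}\int_0^\tau\Lambda^B_t([\mathcal R_m,\mathcal R_n])\,\mathrm dt.\tag{9}
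$$

**The reading times.** We use a rate conservation argument [19]. Replace $\mathcal T_n$ by $\mathcal T_n+z$, keep the other schedules fixed, and let $z$ run from $0$ to $1$. The data are staggered, so the joint law of the schedules does not depend on $z$. In particular, $\mathbb E\mathcal H$ is constant.

As a function of $z$, the entropy $\mathcal H$ changes in three ways.

- It has almost everywhere the derivative $\sum_{i:n_i=n}\partial\mathcal H/\partial t^i$. Nothing jumps when two readings cross, since the $F_i$ commute.
- It jumps up by $\eta_n$ when a reading enters at time $0$. The expected total of these jumps is $\nu_n\eta_n$.
- It jumps down by $H(Y^*\mid X(0),\mathbf Y_B)$ when a reading $Y^*$ leaves at time $\tau$. By the definition of the Palm distribution, the expected total is $\nu_n\mathbb E^nH(Y^*\mid X(0),\mathbf Y_B)$.

The three contributions cancel in expectation, so

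$$
\mathbb E\sum_{i:\,n_i=n}\frac{\partial\mathcal H}{\partial t^i}=G_n(B).\tag{10}
$$

**The initial time.** Cross-entropy is entropy plus KL divergence, and the rows of $\mathcal R_n$ sum to zero. Hence

$$
\mathbb E\Lambda_0^B(\mathcal R_n)=L_n(B)+\pi\mathcal R_n\Phi_B.\tag{11}
$$

Stationarity gives $\pi[\mathcal R,\mathcal R_n]=-\pi\mathcal R_n\mathcal R$, and therefore

$$
\pi\mathcal R_n\Phi_B=\pi\mathcal R_ne^{s\mathcal R}\Phi_B+\sum_{m\sim n}\int_0^s\pi[\mathcal R_m,\mathcal R_n]e^{t\mathcal R}\Phi_B\,\mathrm dt.\tag{12}
$$

Equations (9)–(12) prove (4) with the antisymmetric current

$$
J_{mn}(B)=\mathbb E\int_0^\tau\Lambda^B_t([\mathcal R_m,\mathcal R_n])\,\mathrm dt+\int_0^s\pi[\mathcal R_m,\mathcal R_n]e^{t\mathcal R}\Phi_B\,\mathrm dt.\tag{13}
$$

### B.3 Variation of the current

We have $[\mathcal R_m,\mathcal R_n]=\lambda^2(K_mK_n-K_nK_m)$.

**First term of (13).** For $K=K_mK_n$ or $K=K_nK_m$, the function $p_t^K(\cdot\mid x)$ is the density of the readings when two extra updates are made at time $t$. Thus

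$$
\Lambda_t^B(K)=\sum_x\pi(x)\Big[H\big(p_t^K(\cdot\mid x)\big)+D_{KL}\big(p_t^K(\cdot\mid x)\,\|\,p(\cdot\mid x)\big)\Big].
$$

The two orders of updating produce states that differ only at $m$ and $n$. By Lemma 7, the difference of their expected entropies has variation at most $C$. Each KL term is nonnegative and nondecreasing in $B$, so it suffices to bound its expectation at $B=V$.

Let $\gamma$ be the time from $t$ until the next reading of $m$ or $n$, or the next ring of one of their other neighbors, capped at $1$. Then

$$
P(\gamma\le z)\le2(d\lambda+\nu)z\qquad\text{for }z<1.
$$

Condition on the schedules, on the rings of all other nodes, and on the rings of $m,n$ outside $[t,t+\gamma)$. The remaining rings affect the readings only through their marks and their order. This order is a word in the letters $m,n$.

Without insertion, a given word of length $\ell$ has probability $e^{-2\lambda\gamma}(\lambda\gamma)^\ell/\ell!$. Insertion prefixes two fixed letters to a word with this law. The marks are independent uniforms in both cases. Data processing and Jensen's inequality, with $\ell$ Poisson of mean $2\lambda\gamma$, now give

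$$
\mathbb E\,D_{KL}(p_t^K\,\|\,p)\le\mathbb E\ln\frac{(\ell+1)(\ell+2)}{(\lambda\gamma)^2}\le2\,\mathbb E\ln\Big(2+\frac2{\lambda\gamma}\Big)\le C .
$$

Integrating over $t$ shows that the first term of (13) has variation at most $C$.

**Second term of (13).** Take any chain $(A_j)$ and any signs $\epsilon_j$. By (8), the function $f=\sum_j\epsilon_j(\Phi_{A_{j+1}}-\Phi_{A_j})$ satisfies $\max_w\delta_w(f)\le C$. For every function $g$,

$$
\big|\pi[\mathcal R_m,\mathcal R_n]g\big|\le\lambda^2\big(\delta_m(g)+\delta_n(g)\big).
$$

Choosing $g=e^{t\mathcal R}f$ bounds the variation of the second term by $C\int_0^s(\chi_m+\chi_n)\,\mathrm dt$. This completes the proof of Proposition 3. ∎

### B.4 Evidence and posterior dynamics

For general observation models, replace $P_n(y\mid x)$ by $(1-\epsilon)P_n(y\mid x)+\epsilon/|\mathcal X_n|$. This leaves $\mu_n$ unchanged, and (6) holds with a constant independent of $\epsilon$.

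**Proof of Theorem 1.** Entropies of readings converge as $\epsilon\to0$, by dominated convergence. The bound on the $G$-sum in (6) therefore holds for all observation models.

Let $m_n^*(\cdot,t)$ be the exact law of $X_n(t)$ given $X(0)$ and the earlier readings in $B_r(n)$. By Campbell's formula [19], forecasting every reading from $m^*$ instead of the full filter increases the expected total log-loss by

$$
\int_0^T\sum_n\big[G_n(B_r(n))-G_n(V)\big]\,\mathrm d\tau\le CN\Delta_r .
$$

It remains to replace $m^*$ by $\hat m$. Couple the cluster process to $X$ through the same rings and marks. A disagreement in $B_r(n)$ traces back to the outside of $B_{2r}(n)$, and so requires a path of $r$ distinct nodes ringing in order. Its probability is at most

$$
\epsilon_r=(d+1)^r\frac{(d\lambda T)^r}{r!}\le\frac C{r^2}.
$$

The expected $L^1$ distance between conditional laws is at most twice the $L^1$ distance between the joint laws. Hence $\mathbb E\|m^*_n-m_n\|_1\le4\epsilon_r$, for every fixed schedule and time.

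Put $\theta=1/(2r)$. Comparing both $m_n^*$ and $\hat m_n$ with $(1-\theta)m_n^*+\theta/|\mathcal X_n|$ gives

$$
D_{KL}(m_n^*\,\|\,\hat m_n)\le-\ln(1-\theta)+\frac q\theta\,\|m_n^*-m_n\|_1 .
$$

By data processing, the additional expected loss is at most $C/r$ per reading. There are at most $N\nu T$ readings on average, and $\Delta_r\ge1/r$. This proves the first upper bound.

Since $e^{\mathcal F_r}$ is a normalized density, the first expectation is an averaged KL divergence and is nonnegative. For the same reason,

$$
\mathbb E(\mathcal F_r-\ln P)^+\le\mathbb E\,e^{\mathcal F_r-\ln P}\le1,
$$

which gives the bound on the absolute error. ∎

**Proof of Theorem 2.** For jump processes with the same initial state and rates $w,w'$, the KL divergence is

$$
\mathbb E\int_0^T\sum_{x'\neq X(t)}\big[w\ln(w/w')-w+w'\big]\,\mathrm dt,
$$

with the rates evaluated at $(X(t),x')$ along the first process [3].

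Apply this to the posterior rates and (3), and average over the data. Then $X(t)\sim\pi$, and given $X(t)=x$ the later readings have density $\rho_t^V(x)$. With $B=B_r(n)$, the jump $x\to x'$ of node $n$ contributes

$$
\pi(x)\mathcal R_n(x,x')\ \mathbb E\int\Big[\rho_t^V(x')\ln\frac{\rho_t^V(x')\rho_t^B(x)}{\rho_t^V(x)\rho_t^B(x')}-\rho_t^V(x')+\rho_t^V(x)\frac{\rho_t^B(x')}{\rho_t^B(x)}\Big]\,\mathrm d\mu .
$$

The integrals of the last two terms cancel. By stationarity of the schedules, summing over jumps gives $L_n(V)-L_n(B)$ for the window length $T-t$. Thus (6) proves the claim for $\epsilon>0$. The displayed integrand is nonnegative, and it converges pointwise as $\epsilon\to0$ when the densities are positive. Fatou's lemma finishes the proof. ∎

### B.5 Relaxation

**Proof of Proposition 4.** For (a), apply (7) with one initial disagreement and horizon $s$. Then choose $s$ and $r$ large in (1), in that order.

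For (b) we use Dobrushin's coupling argument [18]. Start two copies that differ at node $n$, and couple each resampling optimally. The disagreement probabilities obey

$$
\dot\phi_w\le-a\phi_w+a\sum_mc_{wm}\phi_m .
$$

With $\mathbf c=(c_{wm})$, this gives $\chi_n(s)\le\sum_w[e^{as(\mathbf c-\mathrm{Id})}]_{wn}$. Every row of this matrix sums to at most $e^{-a(1-c)s}$, so $\chi(s)\le e^{-a(1-c)s}$. Also $\kappa\le\lambda\chi$, because $|\pi\mathcal R_ng|\le\lambda\delta_n(g)$. Let $s\to\infty$ in (1). ∎

### B.6 Structure score

**Proof of Corollary 5.** Put $S=\sum_j\ln P(\mathbf Y_j\mid X_j(0))$. Conditioning on the initial states and schedules, and using the definition of $\beta_j$, gives

$$
\mathbb E\sum_M\exp\Big\{\tfrac12\Big(S_r(M)-S+\sum_j\beta_j(M)\Big)\Big\}=\sum_M\Pi(M)=1 .
$$

Keep only the term $\hat M$ and apply Jensen's inequality. Then

$$
\mathbb E\sum_j\beta_j(\hat M)\le\mathbb E[S-S_r(\hat M)]\le\mathbb E[S-S_r(M^*)].
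$$

By Theorem 1, the right side is at most $CDN\Delta_r+2\ln(1/\Pi(M^*))$. ∎

### B.7 Synchronized measurements

**Proof of Proposition 6.** We embed a sparse parity code in the dynamics.

**The network.** Take a bipartite graph of *sources* and $M$ *checks*, with girth above $2r+6$. Each check has three sources as parents, and each source has $d\ge3$ children. Such graphs exist for every pair of degrees and every lower bound on the girth [20]. Disjoint unions make them arbitrarily large. There are $3M/d$ sources, so $M\ge N/2$.

Every spin is refreshed to a uniform value at background rate $1$. A check is refreshed at an additional rate $1$ while the product of its parents is $+1$. No flip rate depends on the spin being flipped, so the uniform law is reversible. Only the checks are read, without noise.

Let $\mathbf Y'$ be the snapshot at time $T-1$, and put $Z_v=X_v(T-1)X_v(T)$ for each check $v$. Write the source paths on $[T-1,T]$ as $\xi_a(t)=\sigma_a\omega_a(t)$, where $\sigma_a=\xi_a(T-1)$. The relative paths $\omega$ are independent of everything up to time $T-1$. Given $\xi$, the $Z_v$ are independent of each other and of $(X(0),\mathbf Y')$.

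Set $h_1=H(Z_v\mid\xi)$, $h_0=H(Z_v\mid\omega)$ and $g=h_0-h_1$. These numbers do not depend on $d$ or $T$. Moreover $g>0$: when the three parents stay constant, the mean of $Z_v$ is $e^{-2}$ or $e^{-1}$ according to their product.

**Exact loss.** Let $\hat\xi$ record the sources on a grid of $k$ times. By martingale convergence, we can fix $k$ such that $H(Z_v\mid\hat\xi)\le h_1+g/4$. For $d$ large enough,

$$
H(\mathbf Z\mid X(0),\mathbf Y')\le\frac{3M}d\,k\ln2+M\Big(h_1+\frac g4\Big)\le M\Big(h_1+\frac g2\Big).
$$

**Local loss.** Call a node *stale* if it has no background refresh in $(0,T-1]$. To bound the loss of a local forecast of $Z_v$ from below, reveal:

- $X(0)$, $\omega$ and the set of stale nodes;
- the paths of stale sources and of parents of stale checks;
- the product of the parental $\sigma_a$ for every check in $B_r(v)\setminus\{v\}$.

Given this information, the readings available to the forecast say nothing further about $Z_v$. Before the products are revealed, the remaining $\sigma_a$ are independent and uniform. By linear algebra over $\mathbb F_2$, the parental product of $v$ is therefore either determined or uniform.

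The neighborhood of $v$ is a tree. A source is determined from its own subtree only if it is stale, or has a stale child in that subtree, or has a child there whose other two parents are determined from their subtrees. Put $\epsilon=(d+1)e^{-(T-1)}$. The probabilities of determination at successive heights satisfy

$$
z_0\le\epsilon,\qquad z_{j+1}\le\epsilon+dz_j^2 .
$$

If $4d\epsilon\le1$, induction gives $z_j\le2\epsilon$ for all $j$. Allowing for $v$ itself being stale, its parental product is determined with probability at most $3\epsilon$. This event is independent of $\omega$. The expected log-loss of the forecast is thus at least $(1-3\epsilon)h_0$, which exceeds $h_0-g/4$ once $T$ is large. The choice of $T$ does not depend on $r$.

The second snapshot therefore contributes an excess loss of at least $Mg/4\ge Ng/8$. The first contributes a KL divergence, which is nonnegative. ∎
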